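\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Act}{\mathrm{Act}}

\title{Matching in 4-Uniform Hypergraphs Needs Exponentially More\\ Rounds of Sampling than Matching in Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanguir and Stein find a maximal matching in an $n$-vertex $d$-uniform hypergraph by sending $O(\log n)$ adaptive samples of near-linear size to one machine. In graphs, $O(\log\log n)$ rounds suffice for a constant approximation. We show that this speedup does not extend to hypergraphs. We consider two models. In the first, each round returns a summary of the edge set that can be merged under arbitrary unions; this covers edge sampling, vertex sampling and approximate counting. In the second, an arbitrary algorithm makes passes over an XOR stream, in which every update toggles an edge. For fixed $d$, the following hold in both models.
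\begin{itemize}
\item For $d\ge4$ and $\tilde O(n)$ space, estimating the size of a maximum matching within a polylogarithmic factor takes $\Omega((\log n)^{1/6}/(\log\log n)^2)$ rounds.
\item For $d\ge4$ and space $n2^\sigma$ with $\sigma\ge(\log n)^{5/6}$, it takes $\Omega(\log n/(\sigma(\log\log n)^2))$ rounds. In this range iterated sampling is optimal up to a factor $O((\log\log n)^2)$.
\item In linear hypergraphs, a $(d+\epsilon)$-approximate matching can be found in $O(\log\log n)$ rounds with $\tilde O(n)$ space, for fixed $\epsilon>0$. This algorithm also runs in the massively parallel computation (MPC) model.
\end{itemize}
The lower bounds do not cover unrestricted MPC algorithms. Their main tool is a biased one-time pad, which hides the presence of edges at the cost of a small vertex cover.
\end{abstract}

\section{Introduction}

When a hypergraph is too large for one machine, a natural way to find a matching is to gather a sample, match greedily in it, discard the edges that are now blocked, and repeat. Lattanzi et al.~\cite{LMSV} introduced this method for graphs. Hanguir and Stein~\cite{HS} carried it to $d$-uniform hypergraphs under the name \textsf{Iterated-Sampling}. It gives a $d$-approximation in $O(\log n)$ rounds with near-linear memory. Of their three algorithms it has the best guarantee, and it found the largest matchings in most of their experiments, but it also takes the most rounds.

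For graphs, sampling vertices reduces the number of rounds to $O(\log\log n)$ \cite{CLM,GGK,ABB,ABKNS}, and Hanguir and Stein suggest trying vertex sampling on hypergraphs. We ask whether any way of choosing the samples gives a similar speedup. It does for linear hypergraphs. For general hypergraphs it does not, already when $d=4$.

Throughout, $G$ is a $d$-uniform hypergraph on $n$ vertices without repeated edges, and $d$ is a constant. We identify $G$ with its edge set. A \emph{matching} is a set of pairwise disjoint edges, and $\mu(G)$ is the largest size of one. An \emph{$\alpha$-estimate} is a number in $[\mu(G)/\alpha,\mu(G)]$; the size of an $\alpha$-approximate matching is one. The hypergraph is \emph{linear} if no two edges share two vertices, so every graph is linear. Logarithms are binary, and $\tilde O$ hides powers of $\log n$. In the two models below, computation and random bits are free.

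\begin{definition}[Union summary]
An $s$-bit union summary is a map $f$ from edge sets to $\{0,1\}^s$ such that $f(E)$ and $f(E')$ determine $f(E\cup E')$, whether or not $E$ and $E'$ are disjoint. In each round, a \emph{summary algorithm} with space $s$ chooses such an $f$, depending on its random bits and on earlier answers, and receives $f(G)$.
\end{definition}

These are the order- and duplicate-insensitive synopses of Nath et al.~\cite{NGSA}. The basic example fixes a predicate and an ordering of all possible edges, and returns the first $j$ edges of $G$ that satisfy the predicate. A tuple of union summaries is again one. A round can therefore sample edges with arbitrary weights, retrieve a sparse induced subhypergraph, sample edges at every vertex, or estimate all degrees.

\begin{definition}[XOR stream]
An XOR stream is a sequence of $d$-sets of vertices. It represents the hypergraph of those sets that occur an odd number of times. A streaming algorithm with space $s$ reads the sequence once per round (pass) and keeps $s$ bits of memory. It is otherwise unrestricted.
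\end{definition}

\section{Our contribution and results}

Our main result is a trade-off between space and rounds.

\medskip\noindent\textbf{Theorems \ref{thm:main} and \ref{thm:xor} (restated).}
\emph{Fix $d\ge4$ and $c\ge0$, and let $\sigma\ge(\log n)^{5/6}$. A summary algorithm or XOR streaming algorithm with space $n2^\sigma$ that gives a $(\log n)^c$-estimate with probability $2/3$ needs $\Omega(\log n/(\sigma(\log\log n)^2))$ rounds.}
\medskip

With this much space, an iteration of \textsf{Iterated-Sampling} shrinks the edge set by a factor $2^{\Omega(\sigma)}$ \cite{LMSV,HS}. It therefore ends in $O(1+\log n/\sigma)$ rounds in either model, which nearly matches our bound. Taking $\sigma=(\log n)^{5/6}$ gives the lower bound for near-linear space.

Our hard instances have large codegrees, and the next result shows that they cannot be made linear.

\medskip\noindent\textbf{Theorem \ref{thm:linear} (restated).}
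\emph{For fixed $d\ge2$ and $\epsilon>0$, a $(d+\epsilon)$-approximate matching in a linear $d$-uniform hypergraph can be found with high probability in $O(\log\log n)$ rounds and $\tilde O(n)$ space, in both models and in MPC.}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Hypergraphs & Space & Upper bound & Lower bound\\
\hline
Linear & $\tilde O(n)$ & $O(\log\log n)$ & \\
General, $d\ge4$ & $\tilde O(n)$ & $O(\log n)$ \cite{HS} & $\Omega\big((\log n)^{1/6}/(\log\log n)^2\big)$\\
General, $d\ge4$ & $n2^\sigma$ & $O(\log n/\sigma)$ \cite{LMSV,HS} & $\Omega\big(\log n/(\sigma(\log\log n)^2)\big)$\\
\hline
\end{tabular}
\caption{Rounds for a constant approximation with union summaries or in XOR streams. Here $(\log n)^{5/6}\le\sigma\le\log n$.}
\end{table}

\noindent\textbf{Scope.} Exact counters are not union summaries. Neither are coresets whose merged value depends on how the edges were split among machines. We prove no lower bound for unrestricted MPC, or for streams in which each update says whether it is an insertion or a deletion. The case $d=3$ remains open.

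\medskip\noindent\textbf{Our techniques.} The hard hypergraph is arranged along a tree. Each internal node has a secret pointer to one of its many children. A small vertex cover hits all edges except those of the leaf that the pointers lead to. An algorithm that does not know a pointer must divide its space among the children, so the correct child receives far fewer than $n$ bits.

In a graph this would not stop the algorithm, because a small vertex sample of a dense graph reveals its structure. We therefore draw three vertices of every edge from one sparse 3-uniform \emph{host}, shared by all nodes, and let the fourth vertex supply the density. Each node has one bit per host triple, and encrypts these bits many times with keys stored at the vertices. The keys are rarely $1$, so the vertices with a nonzero key fit in the cover. Small sets of triples have many vertices of degree one, whose keys act as one-time pads. As a result, a few small batches of probes reveal nothing about a pointer. A sampling lemma turns each union summary into one batch of probes, and a Fourier argument turns each pass over an XOR stream into two summaries.

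\section{Related Work}

\textbf{Hypergraph matching.} Hajiaghayi and Mittal~\cite{HM} showed that the best polynomial-time ratio is $(1/4+o(1))d$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Our bounds are unconditional and apply to much weaker approximations. In insertion-only streams the greedy algorithm needs one pass; see \cite{RFP} for the weighted case. Dhulipala et al.~\cite{DDLM} apply round compression to hypergraph matching in MPC. Their algorithm uses communication among all the machines and lies outside our models.

\medskip\noindent\textbf{Rounds needed for matching.} The closest work is that of Assadi, Behnezhad, Konrad, Naidu and Sundaresan~\cite{ABKNS}. They proved that a constant approximation in dynamic graph streams takes $\Theta(\log\log n)$ passes with $\tilde O(n)$ space. For constant $d$ we know of no earlier lower bound, for arbitrary constant ratios, beyond what follows from graphs. Our algorithm for linear hypergraphs adapts the weight-raising process of \cite{GGK} and the vertex sampling of \cite{CLM}.

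\medskip\noindent\textbf{Tools.} Lemma~\ref{lem:probe} is in the spirit of the sampling lemmas of Clarkson~\cite{Cla} and of Karger, Klein and Tarjan~\cite{KKT}. Hiding a small cover by repeatedly equalizing degrees goes back to locality and sampling lower bounds \cite{KMW,KMNT}, and our pad is a form of this idea. Lemma~\ref{lem:gadget} is a variant of the Ruzsa--Szemer\'edi construction of Fischer et al.~\cite{FLN}, which was brought to streaming in \cite{GKK}. Lemma~\ref{lem:stream} extends to many passes the argument of Hosseini, Lovett and Yaroslavtsev~\cite{HLY}.

\section{A lower bound for union summaries}

\begin{theorem}\label{thm:main}
Fix $d\ge4$ and $c\ge0$, and let $\sigma\ge(\log n)^{5/6}$. Suppose a summary algorithm with space $s\le n2^\sigma$ gives a $(\log n)^c$-estimate with probability at least $2/3$ on every $n$-vertex $d$-uniform hypergraph. Then it uses $\Omega(\log n/(\sigma(\log\log n)^2))$ rounds.
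\end{theorem}

We first fix the parameters. Let $n$ be large, let $\lambda=\log n$, and let $\gamma=\gamma(c,d)>0$ be a small constant. Put
\begin{gather*}
N=\lfloor n/d\rfloor,\qquad L=\lceil\sqrt\lambda\,\rceil,\qquad Q=2^{3L+1},\qquad a=\lceil(c+2)\log\lambda\rceil,\qquad \delta=2^{-a},\\
T=\lceil2^{2\sigma}\rceil,\qquad \rho=\Big\lfloor\frac{\gamma\lambda}{\sigma\log^2\lambda}\Big\rfloor,\qquad
p_0=6^{-a\rho}\Big(\frac1{2Q}\Big(\frac{\delta}{1-\delta}\Big)^{3L+1}\Big)^{(\rho+1)^2},\qquad D=\lceil1/p_0\rceil .
\end{gather*}
We show that $\rho$ rounds do not suffice. One round is always necessary, so we may assume $\rho\ge1$, and hence $\sigma\le\lambda$. Since $\rho\le\lambda^{1/6}/\log^2\lambda$,
\begin{equation}\label{eq:par}
3\sqrt\lambda\le\log D=O(\rho^2La)=o(\sigma),\qquad (2/\delta)^{\rho+1}=2^{o(\sigma)},\qquad T^{\rho+1}\le n .
\end{equation}

\subsection{Replacing a summary by one batch of probes}

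Consider a rooted forest in which every path from a root to a leaf has $h$ nodes. For a $0/1$ labeling $x$ of the nodes, let $\Lambda(x)$ be the set of leaves whose whole path is labeled $1$.

\begin{lemma}\label{lem:probe}
Let $f$ be an $s$-bit union summary on sets of leaves. Let $\omega$ be a labeling whose bits are independent, each equal to $1$ with probability at least $p$. There is a set of \emph{relevant} nodes, determined by $f$ and $\omega$ and of expected size at most $hsp^{-h}$, with the following property. For every labeling $x\ge\omega$, the value $f(\Lambda(x))$ is determined by $\omega$ and the bits of $x$ at the relevant nodes.
\end{lemma}

\begin{proof}
We use repeatedly that $f(X)=f(X')$ implies $f(X\cup W)=f(X'\cup W)$. Say that $X$ \emph{absorbs} a leaf $j$ if $f(X\cup\{j\})=f(X)$. Every superset of $X$ then absorbs $j$ too.

For a node $y$, let $B_y$ be the set of leaves in its subtree. Change $\omega$ by setting the proper ancestors of $y$ to $1$ and $y$ itself to $0$, and let $X_y$ be the value of $\Lambda$ on this labeling. Call $y$ relevant if some leaf of $B_y$ is not absorbed by $X_y$.

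Given $x\ge\omega$, let $x'$ agree with $x$ at the relevant nodes and with $\omega$ elsewhere. Then $\Lambda(x')\subseteq\Lambda(x)$. Let $j\in\Lambda(x)\setminus\Lambda(x')$. Its path contains an irrelevant node; let $y$ be the first. The proper ancestors of $y$ have label $1$ in $x'$, so $X_y\subseteq\Lambda(x')$. Hence $\Lambda(x')$ absorbs $j$. Adding these leaves one at a time gives $f(\Lambda(x))=f(\Lambda(x'))$.

To count the relevant nodes, write $\Lambda=\Lambda(\omega)$, and call $y$ \emph{pivotal} if $f(\Lambda\setminus B_y)\ne f(\Lambda)$. Condition on $\omega$ outside the subtree and the ancestors of $y$. This fixes $X_y$. Suppose some $j\in B_y$ is not absorbed by $X_y$. With probability at least $p^h$ the path to $j$ is labeled $1$. In that case $j\in\Lambda$ and $\Lambda\setminus B_y=X_y$. Then $y$ is pivotal, since otherwise $f(X_y\cup\{j\})=f(\Lambda\cup\{j\})=f(\Lambda)=f(X_y)$. Thus
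\[
\Pr[y\text{ is relevant}]\le p^{-h}\Pr[y\text{ is pivotal}].
\]

It remains to show that at most $s$ nodes of any one depth are pivotal. For a set $J$ of such nodes, let $\Lambda_J=\Lambda\setminus\bigcup_{y\in J}B_y$. Suppose $f(\Lambda_J)=f(\Lambda_{J'})$ and $y\in J\setminus J'$. Taking the union of both sets with $\Lambda\setminus B_y$ gives $f(\Lambda\setminus B_y)=f(\Lambda)$, a contradiction. So different sets $J$ give different values of $f$, of which there are at most $2^s$.
\end{proof}

\subsection{Hiding a vector behind a small vertex cover}

Let $A_1,A_2,A_3$ be disjoint sets of $N$ vertices each. The \emph{host} consists of $DN$ independent uniform triples from $A_1\times A_2\times A_3$. A vertex is \emph{private} in a set of triples if it lies in exactly one of them. The following standard fact is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:host}
With probability $1-o(1)$, the host has maximum degree at most $2D$, and every nonempty set of at most $N/D^3$ of its triples has a private vertex.
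\end{lemma}

Call such a host \emph{good}. A \emph{peeling step} deletes from a set of triples all those that contain a private vertex. A set is \emph{$L$-peelable} if it is empty after $L$ steps.

\begin{lemma}\label{lem:thin}
Let $S$ be a set of at most $N/D^3$ triples of a good host. Keep each independently with probability $1/Q$. The kept set is $L$-peelable with probability at least $1-n^{-2}$.
\end{lemma}

\begin{proof}
Order $S$ so that each triple $e$ has a vertex $v(e)$ lying in no later triple. The vertices $v(e)$ are distinct. Suppose a kept triple $e_L$ survives $L$ peeling steps of the kept set. Then $v(e_L)$ lies in another kept triple $e_{L-1}$ that survives $L-1$ steps, and $e_{L-1}$ precedes $e_L$. Continuing gives distinct kept triples $e_L,\dots,e_0$ with $v(e_j)\in e_{j-1}$. Given $e_{j-1}$, there are at most two choices for $e_j$. So such a sequence is kept with probability at most $N(2/Q)^L\le n2^{-3L^2}\le n^{-2}$.
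\end{proof}

We encrypt vectors that have one bit per host triple, using two operations.
\begin{itemize}
\item In an \emph{erasure with rate $\eta$}, each triple multiplies its bit by its own $\Ber(\eta)$ \emph{coin}.
\item In a \emph{pad in $A_j$}, each $v\in A_j$ draws a \emph{key} $\beta_v\sim\Ber(\delta)$, and each triple $e$ draws a \emph{coin} $\kappa_e\sim\Ber(\delta/(1-\delta))$. If $v$ is the vertex of $e$ in $A_j$, the bit of $e$ changes by the rule
\[
0\mapsto\beta_v,\qquad 1\mapsto(1-\beta_v)\kappa_e .
\]
\end{itemize}
All keys and coins are independent. The output of a pad on one triple is $\Ber(\delta)$ whatever the input. Yet a $0$ can become a $1$ only at a vertex whose key is $1$.

\begin{lemma}\label{lem:secret}
Apply $3L$ pads, cycling through $A_1,A_2,A_3$, to a fixed input vector. If $P$ is $L$-peelable, the joint distribution of the output bits on $P$ does not depend on the input.
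\end{lemma}

\begin{proof}
Call a set of triples \emph{hidden} at a given moment if the joint distribution of its current bits does not depend on the input. We use induction on $L$, the case $L=0$ being trivial. The set left after one peeling step of $P$ is hidden after $3(L-1)$ pads.

Suppose $K\subseteq P$ is hidden before a pad in $A_j$. Let $K_j$ be the set of triples of $P$ whose vertex in $A_j$ is private in $P$. Given all current bits, the new bits on $K_j$ are independent $\Ber(\delta)$ variables. They are also independent of the new bits on $K\setminus K_j$, whose distribution depends only on the current bits on $K$. So $K\cup K_j$ is hidden after the pad. After the last three pads, all of $P$ is hidden.
\end{proof}

\begin{definition}[Encryption]
A \emph{block} consists of three parts, applied in this order:
\begin{enumerate}
\item the \emph{filter}, an erasure with rate $1/Q$;
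\item the \emph{body}, $3L$ pads as in Lemma~\ref{lem:secret};
\item the \emph{head}, an erasure with rate $1/2$ followed by a pad in $A_1$.
\end{enumerate}
To encrypt a \emph{plaintext}, apply independent blocks numbered $\rho+1,\rho,\dots,1$, in that order. The output of block $1$ is the \emph{ciphertext}.
\end{definition}

\subsection{The hard hypergraph}

The fourth vertex of each edge comes from the following gadget, whose construction is in Appendix~\ref{app}.

\begin{lemma}\label{lem:gadget}
There are a set $Z$ with $\log|Z|=O(\sigma\log^2\lambda)$, subsets $Y_1,\dots,Y_T$ of size at most $\delta|Z|$, and jointly distributed elements $b_1,\dots,b_T\in Z$ and events $\Act_1,\dots,\Act_T$, such that for each $t$:
\begin{enumerate}
\item $\Pr[\Act_t]=6^{-a}$;
\item conditioned on $\Act_t$, the element $b_t$ is uniform in $Z$;
\item whenever $\Act_t$ holds, $b_{t'}\in Y_t$ for all $t'\ne t$.
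\end{enumerate}
\end{lemma}

Choose $\gamma$ so that $|Z|^\rho\le N$. Let $N_0=\lfloor N/|Z|^\rho\rfloor$ and $A_4=Z^\rho\times[N_0]$, so that $N/2\le|A_4|\le N$.

Take the complete $T$-ary tree of depth $\rho$. For each host triple $e$ and each internal node $\nu$, draw an independent copy $(b_t(e,\nu),\Act_t(e,\nu))_{t\in[T]}$ of the gadget. Also draw a uniform index $\iota(e)\in[N_0]$. If the path to a leaf $\ell$ passes through $\nu_1,\dots,\nu_\rho$ and takes the $t_j$-th child of $\nu_j$, put
\[
b(e,\ell)=\big(b_{t_1}(e,\nu_1),\dots,b_{t_\rho}(e,\nu_\rho),\iota(e)\big)\in A_4 .
\]
The host, the gadget copies and the indices form the \emph{public data}.

Each node has an independent uniform \emph{secret}. The secret of an internal node $\nu$ is a pointer $t\in[T]$, and its plaintext at $e$ is the indicator of $\Act_t(e,\nu)$. The secret of a leaf is a bit, and its plaintext has this bit at every triple. Each node $\nu$ encrypts its plaintext independently and obtains a ciphertext $x_\nu$. Define
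\[
G=\big\{e\cup\{b(e,\ell)\}\ :\ x_\nu(e)=1\text{ for all $\rho+1$ nodes $\nu$ on the path to }\ell\big\}.
\]
This hypergraph is 4-uniform. Replacing each vertex of $A_1$ by $d-3$ copies that always occur together makes it $d$-uniform without changing $\mu(G)$. We add isolated vertices to reach $n$.

Call the nodes reached from the root by following the pointers \emph{true}. Let $\xi$ be the secret of the true leaf.

\begin{lemma}\label{lem:gap}
With probability $1-o(1)$, we have $\mu(G)=o(N/\lambda^c)$ if $\xi=0$, and $\mu(G)\ge N/40$ if $\xi=1$.
\end{lemma}

\begin{proof}
A host vertex is \emph{dirty} if it has key $1$ in some pad of some true node. Other vertices are \emph{clean}, and a triple is clean if its vertices are. The expected number of dirty vertices is at most
\[
(\rho+1)^2(3L+1)\delta N=O(N/\lambda^{c+1}).
\]
So with probability $1-o(1)$ there are $o(N/\lambda^c)$ of them.

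Let $t_1,\dots,t_\rho$ be the pointers of the true nodes. Let $Y$ be the set of vertices of $A_4$ whose $j$-th coordinate lies in $Y_{t_j}$ for some $j$. Then $|Y|\le\rho\delta N=o(N/\lambda^c)$.

Suppose $\xi=0$, and consider an edge produced by a pair $(e,\ell)$ with $e$ clean. At a true node, the ciphert.ext at $e$ is $1$ only if the plaintext is. So $\ell$ is not the true leaf. Let $\nu$ be the last true node on the path to $\ell$, with pointer $t_j$. Then $\Act_{t_j}(e,\nu)$ holds and the path takes a different child. Lemma~\ref{lem:gadget} gives $b(e,\ell)\in Y$. Hence $Y$ and the dirty vertices cover $G$.

Suppose $\xi=1$. Condition on all secrets and keys, with at least $N/2$ clean vertices in each of $A_1,A_2,A_3$. The triples, each with its gadget copies, index and coins, are still independent. Call a triple \emph{lucky} if it is clean and, at every true node, its plaintext bit and all its coins are $1$. This has probability at least $p_0/8$. So with probability $1-o(1)$ at least $N/20$ triples are lucky.

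Each lucky triple gives an edge of $G$ at the true leaf. By Lemma~\ref{lem:gadget}, these edges are independent and uniform in a product of four sets of size at least $N/2$. Among the first $\lfloor N/20\rfloor$ of them, each meets an earlier one with conditional probability at most $4(N/20)/(N/2)=0.4$. So with probability $1-o(1)$ at least $N/40$ of them meet no earlier one.
\end{proof}

\subsection{Each round uncovers one level}

\begin{lemma}\label{lem:guess}
A summary algorithm with $\rho$ rounds and space $s\le n2^\sigma$ guesses $\xi$ with probability at most $1/2+o(1)$.
\end{lemma}

\begin{proof}
Fix the algorithm's random bits and the public data, with a good host. Split the host greedily into at most $6D$ matchings. A \emph{star} is the set of all triples through one vertex of $A_1$.

We describe a process that reveals enough to determine the algorithm's answers. The \emph{view} is everything revealed so far. Each revelation concerns one node and is chosen on the basis of the view. Hence, given the view, different nodes remain independent. To \emph{open} a node is to reveal its secret and all its keys and coins. Initially all nodes are closed.

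Before round $i$, for $1\le i\le\rho+1$, each closed node has sets of triples $P\subseteq S$, initially empty, with two properties.
\begin{itemize}
\item \emph{(P1)}: $S$ is a union of stars, $|S|\le(i-1)N/(\rho D^3)$, and $P$ is $L$-peelable.
\item \emph{(P2)}: What has been revealed about the node is equivalent to the keys and coins of blocks $1,\dots,i-1$, together with the output of block $i$ on $P$. It determines the ciphertext on $S$.
\end{itemize}
In round $i\le\rho$, the view determines the summary $f$ chosen by the algorithm. We answer it in three steps.

\medskip\noindent\emph{Step 1: reveal the heads.} At every closed node, reveal the keys and coins of the head of block $i$. Define a bit $\omega(e,\nu)\le x_\nu(e)$ for every triple $e$ and node $\nu$, as follows.

If $\nu$ is closed, then $x_\nu(e)=g(y)$, where $y$ is the output of block $i$ at $e$, and the function $g:\{0,1\}\to\{0,1\}$ was known before the round. Call $(e,\nu)$ \emph{known} if $\nu$ is open, or $e\in S$, or $g$ is constant. For a known pair put $\omega(e,\nu)=x_\nu(e)$. For any other pair, put $\omega(e,\nu)=1$ exactly when the erasure coin of $e$ in the head is $0$ and $g(\beta_v)=1$. Here $\beta_v$ is the head's key at the vertex $v$ of $e$ in $A_1$. In that case $y=\beta_v$, so indeed $x_\nu(e)=1$.

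If the pair is not known, then $e\notin S$, and no triple of $P$ contains $v$, because $S$ is a union of stars. So the coin and the key just used are independent of the earlier view. Given that view, the bits $\omega(e,\nu)$ for $e$ in any one matching are therefore independent. Each equals $1$ with probability at least $\delta/2$, unless it is known to be $0$.

\medskip\noindent\emph{Step 2: choose the probes.} For each of the matchings, form a forest with one copy of the tree per triple. Its nodes are the pairs $(e,\nu)$. Delete the leaves whose path contains a pair known to be $0$, and the nodes left without leaves. Sending a leaf $(e,\ell)$ to the edge $e\cup\{b(e,\ell)\}$ makes $f$ a union summary on sets of leaves.

Apply Lemma~\ref{lem:probe} to each forest. Merging over the matchings shows that $f(G)$ is determined by the view and the ciphertext bits at the relevant pairs. By \eqref{eq:par}, the expected number of relevant pairs is at most
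\begin{equation}\label{eq:rel}
6D(\rho+1)s(2/\delta)^{\rho+1}\le n2^{\sigma+o(\sigma)}.
\end{equation}
Call a closed node \emph{overloaded} if it belongs to more than $N/(2\rho D^4)$ relevant pairs. Open all overloaded nodes. At every other closed node, add to $S$ the stars containing its relevant triples. This adds at most $N/(\rho D^3)$ triples.

\medskip\noindent\emph{Step 3: remove the block.} At each closed node, reveal the filter coins of block $i$. Replace $P$ by the set of triples of $S$ whose filter coin is $1$. If this set is not $L$-peelable, open the node. Otherwise reveal the keys and coins of the body of block $i$, and the output of block $i+1$ on $P$.

The keys and coins of block $i$ and the output of block $i+1$ on the new $P$ determine the output of block $i$ on all of $S$. Since $S$ contains the old $P$, properties (P1) and (P2) hold before round $i+1$. The view now determines the ciphertext at every relevant pair, and hence $f(G)$.

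\begin{claim}\label{cl:fresh}
Given the view before round $i$, or just after Step 1 of round $i$, the secret and the block-$i$ filter coins of a closed node have their original distribution.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:fresh}]
Fix the view, and with it $P$. By (P2), the conditioning at this node involves only blocks $1,\dots,i-1$, the head of block $i$, and the output of the body of block $i$ on $P$. By Lemma~\ref{lem:secret}, that output is independent of all the randomness used before the body. The head and the outer blocks are independent of both.
\end{proof}

By the claim and Lemma~\ref{lem:thin}, a given node is opened in Step 3 of a given round with probability at most $n^{-2}$. There are at most $n$ nodes, so with probability $1-o(1)$ this never happens.

By \eqref{eq:par} and \eqref{eq:rel}, the expected number of overloaded nodes in a round is at most $2^{\sigma+o(\sigma)}$. They are determined by the view after Step 1. Given that view, the claim shows that a node whose parent is closed is true with probability at most $1/T$. Consider the event that, in some round, a true node is overloaded although its parent was closed at the start of the round. Its probability is at most
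\[
\rho\,2^{\sigma+o(\sigma)}/T=o(1).
\]

Outside these two events, a true node other than the root can be opened only in a later round than its parent. The true node of depth $j$ is then still closed after round $j$. So with probability $1-o(1)$ the true leaf is closed at the end.

Finally, condition on the last view and on the secrets of all internal nodes. These fix the true leaf and the algorithm's guess. If that leaf is closed, then $\xi$ is uniform, by the claim with $i=\rho+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:gap}, comparing the algorithm's estimate with $N/(40\lambda^c)$ determines $\xi$ with probability at least $2/3-o(1)$. By Lemma~\ref{lem:guess}, this takes more than $\rho$ rounds.
\end{proof}

\section{A lower bound for XOR streams}

In XOR streams we need no assumption on the form of the algorithm. In this section $m=\binom nd$, and a hypergraph is a vector in $\F_2^m$.

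\begin{theorem}\label{thm:xor}
Fix $d\ge4$ and $c\ge0$, and let $\sigma\ge(\log n)^{5/6}$. Suppose an algorithm with space $n2^\sigma$ gives a $(\log n)^c$-estimate with probability at least $2/3$ on every XOR stream of length at most $8m^2$. Then it makes $\Omega(\log n/(\sigma(\log\log n)^2))$ passes.
\end{theorem}

The proof goes through \emph{parity algorithms}, which in each round ask for a batch of $\F_2$-linear functions of the input. Let $k=4m$. The \emph{random stream} for $x\in\F_2^m$ lists the supports of vectors $y_1,\dots,y_{2k}$, chosen uniformly subject to $\sum_jy_j=x$. Its length is at most $8m^2$.

Write $\chi_u(y)=(-1)^{\langle u,y\rangle}$. We use Chang's inequality in the following form~\cite{IMR}. If $W\subseteq\F_2^m$ has density $w$, and $u_1,\dots,u_r$ are linearly independent, then
\begin{equation}\label{eq:chang}
\sum_{i=1}^r\big(\E_{y\in W}\chi_{u_i}(y)\big)^2\le2\ln(1/w).
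\end{equation}

\begin{lemma}\label{lem:stream}
Consider a streaming algorithm with $R\le\log n$ passes and space $s$. There is a $2R$-round algorithm with $O(Rs)$ parities per round that, for every $x$, reproduces the streaming algorithm's output on the random stream for $x$, up to total variation distance $o(1)$.
\end{lemma}

\begin{proof}
Fix the random bits of the streaming algorithm. Its transcript records the memory after each $y_j$ in each pass. A partial transcript $\pi$ occurs exactly on a product set $W_1\times\dots\times W_{2k}$; we ignore those for which this set is empty. Let $w_j$ be the density of $W_j$, and put $w(\pi)=\prod_jw_j$ and $\phi_j(u)=\E_{y\in W_j}\chi_u(y)$. Fourier inversion gives
\begin{equation}\label{eq:fourier}
\Pr[\pi\mid x]=w(\pi)\sum_{u\in\F_2^m}\chi_u(x)\prod_{j=1}^{2k}\phi_j(u)\le2^mw(\pi).
\end{equation}
There are at most $2^{2kRs}$ partial transcripts of a given length. So those with $w(\pi)<2^{-3kRs}$ have total probability at most $2^{m-k}$. The simulation gives up on these.

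We simulate half a pass per round. Let $\pi$ be the current transcript, and let $J$ be the set of $k$ indices that are not read in the next half pass. Let $\Gamma$ be the span of all $u$ with $\sum_{j\in J}\phi_j(u)^2\ge k/2$. Choose a basis of $\Gamma$ among these vectors and sum \eqref{eq:chang} over $j\in J$. This gives
\[
\tfrac k2\dim\Gamma\le2\ln(1/w(\pi)),\qquad\text{so}\qquad\dim\Gamma=O(Rs).
\]
Ask for the corresponding parities of $x$, and pick any $x'$ with the same answers. Sample the next half pass from its distribution given $\pi$ and the input $x'$, or arbitrarily if $\Pr[\pi\mid x']=0$.

Every extension $\pi'$ by half a pass has the same sets $W_j$ as $\pi$ for $j\in J$. For $u\notin\Gamma$, the AM--GM inequality gives $\prod_{j\in J}|\phi_j(u)|\le2^{-k/2}=2^{-2m}$. So \eqref{eq:fourier} yields
\[
\big|\Pr[\pi'\mid x]-\Pr[\pi'\mid x']\big|\le2^{1-m}w(\pi').
\]
For nonnegative vectors $v\ne0$ and $v'$, the total variation distance between their normalizations is at most $\|v-v'\|_1/\|v\|_1$. Hence the error made at $\pi$, weighted by $\Pr[\pi\mid x]$, is at most $2^{1-m}w(\pi)$. Summing over $\pi$ and over the rounds bounds the total error by $2R(2^{1-m}+2^{m-k})=o(1)$.
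\end{proof}

\begin{lemma}\label{lem:parity}
Let $G'$ be a uniformly random subset of $G$. An $R$-round algorithm on $G'$ with $s$ parities per round can be simulated exactly by an $R$-round summary algorithm on $G$ with space $O(Rs\log n)$.
\end{lemma}

\begin{proof}
Fix an ordering of all possible edges. Let $A$ be the matrix of all parities asked so far, including those of the current round. Let $f(E)$ list the edges of $E$ whose column is not spanned by the columns of earlier edges of $E$. It has at most $Rs$ entries. The sets $E$ and $f(E)$ have the same span on every prefix of the ordering. So $f(E\cup E')=f(f(E)\cup f(E'))$, and $f$ is a union summary.

For a fixed matrix $A$, the vector $A\mathbf 1_{G'}$ is uniform in the span of the columns of $G$. The earlier answers condition only its earlier coordinates. Therefore $f(G)$ determines the conditional distribution of the new answers, and the simulation samples from it.
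\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xor}]
We may assume that there are $R\le\log n$ passes. Draw $G$ from the hard distribution with $2\sigma$ in place of $\sigma$, and let $G'$ be a uniformly random subset of $G$. By Lemma~\ref{lem:gap} and the Chernoff bound, with probability $1-o(1)$ we have $\mu(G')=o(N/\lambda^c)$ if $\xi=0$ and $\mu(G')\ge N/100$ if $\xi=1$. So the algorithm, run on the random stream for $G'$, determines $\xi$ with probability at least $2/3-o(1)$.

By Lemmas~\ref{lem:stream} and~\ref{lem:parity}, so does a summary algorithm with $2R$ rounds and space $O(R^2n2^\sigma\log n)\le n2^{2\sigma}$. Lemma~\ref{lem:guess} gives $2R>\rho$.
\end{proof}

\section{An $O(\log\log n)$-round algorithm for linear hypergraphs}

\begin{theorem}\label{thm:linear}
Fix $d\ge2$ and $\epsilon>0$. A $(d+\epsilon)$-approximate matching in a linear $d$-uniform hypergraph can be found with high probability in $O(\log\log n)$ rounds. This holds for summary algorithms and XOR streaming algorithms with space $\tilde O(n)$, and in MPC with $\tilde O(n)$ memory per machine.
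\end{theorem}

We use two standard primitives. \textsf{Collect} returns all edges satisfying a predicate, provided there are $\tilde O(n)$ of them, and otherwise reports failure. \textsf{Count} takes $\tilde O(n)$ predicates and estimates the number of edges satisfying each within a factor $1\pm0.1$, with high probability. Each estimate is a function of the set being counted and of its own random bits.

As summaries, both primitives keep the first edges in random orderings. In an XOR stream they use sparse recovery and parities of random subsets. Each edge will satisfy only polylogarithmically many of our predicates, so in MPC both take $O(1)$ rounds by sorting~\cite{GSZ}.

\medskip\noindent\textbf{Raising weights.} Let $w_i=2^i/n$ for steps $i=0,1,\dots,\lceil\log n\rceil+1$. Let $\tau(v)$ be the step at which $v$ \emph{freezes}, or $\infty$ if it has not frozen. Put
\[
\tau(e)=\min_{v\in e}\tau(v),\qquad \mathrm{load}_i(v)=\sum_{e\ni v}w_{\min\{i,\tau(e)\}} .
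\]
This load depends only on the decisions made before step $i$. At step $i$, an unfrozen vertex freezes if an estimate of its load is at least $1$. Call the estimate \emph{accurate} if it is at least $1$ when the load is at least $2$, and below $1$ when the load is at most $1/2$.

\begin{lemma}\label{lem:round}
While all estimates are accurate, all loads are at most $4$. If they are accurate to the end, one further round finds a matching of expected size $\Omega(\mu(G)/d^2)$.
\end{lemma}

\begin{proof}
By linearity the degrees are at most $n$, so the initial loads are at most $1$. A load at most doubles in a step, and stops changing when its vertex freezes. So loads never exceed $4$.

At the end every edge has a frozen vertex, and every frozen vertex has load above $1/2$. With $x_e=w_{\tau(e)}$ this gives $\mu(G)\le2d\sum_ex_e$. Sample each edge independently with probability $x_e/(8d)$. The sample has $O(n)$ edges except with exponentially small probability, and we collect it. A sampled edge meets no other sampled edge with probability at least $1/2$. The edges that meet no other form the matching.
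\end{proof}

\begin{lemma}\label{lem:phase}
With probability $1-o(1)$, the process can be run with accurate estimates in $O(\log\log n)$ rounds.
\end{lemma}

\begin{proof}
We work in phases. Suppose a phase starts at step $i_0$, and put $\Delta=1/w_{i_0}$. An edge is \emph{live} if it has no frozen vertex at the start of the phase. Each vertex lies in at most $4\Delta$ live edges. The other edges have fixed weights, and \textsf{Count} estimates their contribution to every load, with one predicate per vertex and weight.

If $\Delta\le\log^{4d}n$, collect all live edges and finish on one machine. Otherwise let $q=\Delta^{-1/d}$, and let the phase consist of the steps $i\ge i_0$ with $w_i\le\Delta^{-1+1/(2d)}$. The next value of $\Delta$ is at most $\Delta^{1-1/(2d)}$, so there are $O(d\log\log n)$ phases.

For each step $i$ of the phase, draw a set $U_i$ containing each vertex independently with probability $q$. For an unfrozen vertex $v$, replace the live part of its load by
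\begin{equation}\label{eq:est}
q^{-(d-1)}\sum_{\substack{e\ni v\text{ live}\\ e\setminus\{v\}\subseteq U_i}}w_{\min\{i,\tau(e)\}} ,
\end{equation}
and estimate this sum with \textsf{Count}. The decisions before step $i$ are independent of $U_i$. Given those decisions, the terms of \eqref{eq:est} are independent, because $G$ is linear. Each is at most $\Delta^{-1/(2d)}\le\log^{-2}n$. Their expected sum is the live part of the load, which is at most $4$. By the Chernoff bound, \eqref{eq:est} is within $0.1$ of its mean with probability $1-e^{-\Omega(\log^2n)}$. Together with the error of \textsf{Count}, this makes all estimates accurate with high probability.

A phase takes two rounds. Draw all its random bits in advance, and let $U=\bigcup_iU_i$. The expected number of live edges inside $U$ is at most $4n\Delta(q\log n)^d=4n\log^dn$. By Markov's inequality there are at most $n\log^{d+1}n$ of them, except with probability $O(1/\log n)$.

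The first round collects these edges and counts the edges that are not live. For $v\in U$, all edges in \eqref{eq:est} lie inside $U$. One machine can therefore evaluate the estimates step by step and find when each vertex of $U$ freezes. For an unfrozen $v\notin U$, the weights in \eqref{eq:est} depend only on these freezing steps. So the second round evaluates the estimates for all such $v$ and all $i$ at once, and $v$ freezes at the first step whose estimate reaches $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Run Lemmas~\ref{lem:phase} and~\ref{lem:round} $K$ times, each time on the subhypergraph induced by the unmatched vertices. Let $M$ be the union of the matchings found, and let $\mu'$ be the matching number of what remains.

The remaining matching number never increases, so each repetition adds $\Omega(\E\mu'/d^2)$ edges in expectation. Since $|M|\le\mu(G)$, we get $\E\mu'=O(d^2\mu(G)/K)$. For a large enough constant $K$, Markov's inequality gives $\mu'\le\epsilon\mu(G)/(d+\epsilon)$ with probability at least $2/3$. As $\mu(G)\le d|M|+\mu'$, we then have $\mu(G)\le(d+\epsilon)|M|$. Run $O(\log n)$ copies in parallel and return the largest matching.
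\end{proof}

\section{Conclusion}

With near-linear space, for union summaries and for XOR streams, approximate matching in 4-uniform hypergraphs takes exponentially more rounds than in graphs or in linear hypergraphs. Once the space reaches $n2^{(\log n)^{5/6}}$, no algorithm in these models saves more than a factor $O((\log\log n)^2)$ in rounds over \textsf{Iterated-Sampling}.

Three questions remain. The first is the right power of $\log n$ for near-linear space, which lies between $1/6$ and $1$. The second is the case $d=3$. There our host would be a graph, and its short cycles have no private vertex. The third is whether the lower bound survives exact counters, and in particular whether it holds for streams with explicit insertions and deletions.

\appendix
\section{Omitted proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:host}}

Each degree is binomial with mean $D\ge2^{3\sqrt\lambda}$. The degree bound follows from the Chernoff bound and a union bound.

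A set of $j$ triples with no private vertex uses at most $j/2$ vertices in each part. The probability that such a set exists is at most
\[
\binom{DN}{j}\left[\binom{N}{\lfloor j/2\rfloor}\Big(\frac j{2N}\Big)^j\right]^3
\le\Big(\frac{eDN}j\Big)^j\Big(\frac{ej}{2N}\Big)^{3j/2}
\le\Big(5D\sqrt{j/N}\Big)^j .
\]
For $j\le N/D^3$ this is at most $(5/\sqrt D)^j$, and the sum over $j\ge1$ is $o(1)$. \qed

\subsection{Proof of Lemma \ref{lem:gadget}}

By Hoeffding's inequality and a union bound, for some $k=O(\log T)$ there are vectors $u_1,\dots,u_T\in\{\pm1\}^k$ with $|\langle u_t,u_{t'}\rangle|\le k/6$ whenever $t\ne t'$.

We first build one copy of the gadget on $Z_0=(\mathbb Z/6k\mathbb Z)^k$. Choose $z\in Z_0$ and $\theta\in\{0,\dots,5\}$ uniformly and independently, and put $b_t=z+\theta u_t$. Reading intervals modulo $6k$, define
\[
\Act_t=\big\{\langle z,u_t\rangle\in[0,k)\big\},\qquad Y_t=\big\{b\in Z_0:\langle b,u_t\rangle\in[-k,2k)\big\}.
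\]
The map $z\mapsto\langle z,u_t\rangle$ is a surjective homomorphism. So $\Pr[\Act_t]=1/6$ and $|Y_t|=|Z_0|/2$.

Adding $\theta u_t$ increases the inner product with $u_t$ by $\theta k$. The six resulting translates of the set $\{z:\langle z,u_t\rangle\in[0,k)\}$ therefore partition $Z_0$, and $b_t$ is uniform given $\Act_t$. For $t'\ne t$, adding $\theta u_{t'}$ changes that inner product by less than $k$. So $\Act_t$ implies $b_{t'}\in Y_t$.

Now take $a$ independent copies. Let $Z=Z_0^a$, let $\Act_t$ require the corresponding event in every copy, and replace $b_t$ and $Y_t$ by their products over the copies. The three properties follow, $|Y_t|=2^{-a}|Z|$, and $\log|Z|=ak\log(6k)=O(\sigma\log^2\lambda)$. \qed

\end{document}
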